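\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=teal]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}[equation]{Theorem}
\newtheorem{Proposition}[equation]{Proposition}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem{Corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[equation]{Definition}
\newtheorem{Example}[equation]{Example}
\theoremstyle{remark}
\newtheorem{Remark}[equation]{Remark}

\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\sgn}{sgn}

\tikzset{
  usual/.style={line width=1pt},
  over/.style={line width=1pt,preaction={draw=white,line width=5pt}},
  aloop/.style={line width=1pt,blue!70!black}}
\newcommand{\outerknot}{%
  \draw[usual] (1,0)--(1,9) arc(180:0:1.5 and .9);
  \draw[over] (.4,8.5)--(4.6,8.5);
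  \draw[usual,rounded corners=6pt] (.4,8.5)--(-.4,8.5)--(-.4,-.6)--(1,-.6)--(1,0);
  \draw[usual,rounded corners=6pt] (4.6,8.5)--(5.4,8.5)--(5.4,-.6)--(4,-.6)--(4,0);
  \draw[over] (4,0)--(4,9);}
\newcommand{\innerloop}{%
  \draw[aloop] (2,.6)--(2,7.3) arc(180:0:.5)--(3,.6) arc(0:-180:.5);}
\newcommand{\tbox}[5]{%
  \draw[fill=white] (#1,#2) rectangle (#3,#4) node[midway,font=\scriptsize]{$#5$};}

\begin{document}
\title{Unknotting partners for the even twist knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every even $n\geq2$ we construct infinitely many prime Montesinos knots $K$ such that $u(J_n\#K)=n+1\leq u(K)$, where $J_n$ is the twist knot with $n$ half-twists. So each of $4_1,6_1,8_1,10_1,\dots$ can be added to another knot without raising its unknotting number. Among knots of unknotting number one this was previously known for the trefoil and the figure-eight. The crossing changes come from one braid identity and a spatial graph, the lower bound comes from Levine--Tristram signatures, and both can be checked by hand.
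\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

We show that infinitely many knots of unknotting number one can be untied for free once they are tied into the right knot.

\subsection{Motivation}

Write $u(K)$ for the unknotting number of a knot $K$. Two knots $J$ and $K$ are \emph{partners}, or \emph{symbionts}, if
\[
u(J\#K)<u(J)+u(K).
\]
Brittenham and Hermiller discovered that partners exist \cite{BH1}, and they conjecture that every nontrivial knot has one \cite[Conjecture~4.1]{BH2}.

A knot inherits the partners of every knot on its shortest unknotting sequences \cite[Lemma~3.1]{BH2}. Each such sequence passes through a knot of unknotting number one, so the conjecture reduces to these knots. They have nothing to inherit from, and each needs a construction of its own, as pointed out in \cite[Section~3]{BH2}. When $u(J)=1$, a partner is a knot $K$ with $u(J\#K)\leq u(K)$.

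Dranowski, Kabkov and Tubbenhauer obtain infinitely many partners for the figure-eight by lengthening a twist region of the partner \cite[Section~5]{DKT1}. But the figure-eight has a twist region too. \emph{Can we lengthen that one instead?} Adding full twists to it gives the \emph{even twist knots}
\[
J_2=4_1,\qquad J_4=6_1,\qquad J_6=8_1,\qquad J_8=10_1,\qquad\dots,
\]
all of unknotting number one. The answer is yes, provided that the partner is allowed to grow with the twist knot.

\subsection{Contributions}

\begin{itemize}
\item \textit{Partners for all even twist knots.} For every even $n\geq2$ we give infinitely many prime Montesinos knots $K$ with
\[
u(J_n\#K)=n+1\leq u(K),
\]
see Theorem~\ref{thm:main}.
\item \textit{A visible reason for the saving.} We use $n$ crossing changes to carry a piece of $K$ across the twist region of $J_n$. After that, the change which opens the clasp of $J_n$ also finishes off $K$, see Section~\ref{subsec:upper}.
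\item \textit{No finite list of examples is enough.} There are infinitely many pairs of partners which are not inherited from simpler pairs, see Corollary~\ref{cor:irreducible}.
\end{itemize}

The first partner of the figure-eight, $9_{10}$, is due to Brittenham and Hermiller \cite[Theorem~1.1]{BH2}. Infinite families are in \cite[Section~5]{DKT1} and \cite[Theorem~3.2]{BH2}. Dranowski, Kabkov and Tubbenhauer found partners for the trefoil \cite{DKT2}, starting from a sequence in \cite{BH2}. Many knots of larger unknotting number are known to have partners, see \cite[Section~3]{BH2} and \cite[Section~5.5]{DHJM}. As far as we know, $3_1$ and $4_1$ were the only knots of unknotting number one with a known partner. Their short sequences were found by computer, and the lower bounds for their partners use Donaldson's theorem or Heegaard Floer homology.

We borrow two ideas from \cite[Section~5]{DKT1}. The first is to make all crossing changes outside a ball whose contents are chosen later. The second is to fill this ball with a sum of two rational tangles that closes up to the unknot. Our crossing changes are different from theirs, also for $n=2$.

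\subsection{How to read this paper}

Conventions and the standard facts we use are collected in Section~\ref{sec:background}. The theorem is stated and proved in Section~\ref{sec:family}, and Figure~\ref{fig:main} shows the whole unknotting sequence. Section~\ref{sec:more} lists consequences and says what remains undecided.

\section{Background and notation}\label{sec:background}

We take diagrams, braids and Seifert forms for granted. Signs matter below, so we fix them with some care.

\subsection{Tangles and fractions}\label{subsec:tangles}

Left-handed half-twists count as positive. In a vertical positive half-twist the strand from the lower right to the upper left is on top. If the two strands are oppositely oriented, this is a positive crossing. Braids are read from bottom to top, and $\sigma_i$ is the positive half-twist of strands $i$ and $i+1$.

For $x\in\mathbb{Q}\cup\{\infty\}$ let $[x]$ be the rational tangle of fraction $x$, see \cite{KL}. For an integer $a$, the tangle $[a]$ is a horizontal row of $a$ half-twists. We write $S+T$ for the horizontal sum, $N(T)$ for the numerator closure, and $T^g$ for $T$ with $g$ half-twists added between its two upper ends. Put
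\[
T(x)=N(T+[x]),\qquad M(x,y,z)=N([x]+[y]+[z]).
\]
For integers $a$ and $g$ we have the standard rules
\begin{equation}\label{eq:tangle-rules}
[a]+[x]=[a+x],\qquad [x]^g=\Bigl[\frac{-1}{g-1/x}\Bigr],\qquad N(S^g+T)=N(S+T^g).
\end{equation}
A rational tangle is unchanged by a half-turn about any of the three coordinate axes. Hence such a half-turn of $T$ does not change the link $T(x)$. A quarter-turn in the page takes $[x]$ to $[-1/x]$. So if $T'$ is the sum of $[a]$ and a quarter-turn of $T$, then
\begin{equation}\label{eq:turn}
T'(x)=T\Bigl(\frac{-1}{a+x}\Bigr)\qquad\text{for all }x.
\end{equation}

Continued fractions are $[a_1,\dots,a_r]^-=a_1-1/[a_2,\dots,a_r]^-$ with $[a_r]^-=a_r$. The symbol $a^{(k)}$ stands for $k$ consecutive entries equal to $a$. For $k\geq1$,
\begin{align}
[\dots,a,0,c,\dots]^-&=[\dots,a+c,\dots]^-,\label{eq:zero}\\
[\dots,a,\mp k,c,\dots]^-&=[\dots,a\pm1,(\pm2)^{(k-1)},c\pm1,\dots]^-.\label{eq:expand}
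\end{align}
The second rule also holds, without $c$, when $\mp k$ is the last entry.

\subsection{Signatures of plumbings}\label{subsec:signatures}

For $0<s\leq1$ let $\sigma_K(s)$ be the Levine--Tristram signature of a knot $K$ at $\omega=e^{i\theta}$, where $s=\sin(\theta/2)$. It is additive under connected sum. We only evaluate it away from roots of the Alexander polynomial. A crossing change moves all these signatures in the same direction, each by at most two. This gives the classical bound
\begin{equation}\label{eq:range}
u(K)\geq\tfrac12\,|\sigma_K(s_1)-\sigma_K(s_2)|,
\end{equation}
see \cite{BF} or \cite[Section~1]{Li}.

Take a tree with even weights $a_v$ and plumb together annuli with $a_v$ half-twists. Let $V$ be the Seifert matrix in the basis of core curves. Up to an overall sign, the matrix $\frac{1}{2s}\bigl((1-\omega)V+(1-\overline{\omega})V^{T}\bigr)$ has diagonal entries $a_vs$, entries of modulus one along the edges, and zeros elsewhere. On a tree the basis can be rescaled to make every edge entry $-1$. Call the resulting real matrix $Q(s)$. We choose the sign of $\sigma$ so that
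\[
\sigma_K(s)=\text{the signature of }Q(s)
\]
when the boundary of the plumbing is a knot $K$.

If the tree is a star with central weight $0$, and its three arms read outwards have continued fractions $z_1,z_2,z_3$, then the boundary is $M(-1/z_1,-1/z_2,-1/z_3)$, see \cite{BS}.

\subsection{Twist knots}

From now on $n\geq2$ is even. The knot $J_n$ is the black curve on the right of Figure~\ref{fig:main}. It has a twist region of $n$ positive crossings and a clasp of two negative crossings. Opening the clasp shows that $u(J_n)=1$. The knot bounds the plumbing with weights $(n,-2)$, for which $\det Q(s)=-2ns^2-1<0$. Hence
\begin{equation}\label{eq:twist-signature}
\sigma_{J_n}(s)=0\qquad\text{for all }s.
\end{equation}

\section{A family of twist knot sums}\label{sec:family}

We first write down the partners. Then we unknot the sums, and finally we bound the unknotting numbers from below.

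\subsection{The family}\label{subsec:statement}

For positive even integers $n,m,b$ put
\begin{equation}\label{eq:family}
K(n,m,b)=M\Bigl(-\frac12,\ \frac{b}{2b+1},\ -\frac1z\Bigr),
\qquad z=[-b-3,-n,2,m,-2,-n,-2n,-m]^-.
\end{equation}

\begin{Theorem}\label{thm:main}
Let $n\geq2$ be even. For every sufficiently large even $m$, and then every sufficiently large even $b$, the link $K=K(n,m,b)$ is a prime knot and
\[
u(J_n\#K)=n+1\leq u(K).
\]
In particular, $u(J_n\#K)<u(J_n)+u(K)$. For fixed $n$ and $m$ these knots are pairwise distinct.
\end{Theorem}

Mirroring both summands gives partners for the mirror image of $J_n$. The upper bound is Proposition~\ref{prop:upper} and holds for all $m$ and $b$. Their size matters for the lower bound, which is Proposition~\ref{prop:lower}. For the stevedore knot $6_1$ one can take $m=16$ and $b=220$, see Example~\ref{ex:stevedore}.

\subsection{Tripod links}\label{subsec:tripod}

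Near the end of the unknotting sequence our knot will follow a trivalent graph. This lets us move the graph freely and recover the twisting afterwards from linking numbers.

\begin{Definition}\label{def:tripod}
Let $B$ be a knot. Let $Y$ be a tripod, that is, three arcs (the \emph{legs}) with a common end. Suppose that $Y$ meets $B$ exactly in its three other ends (the \emph{feet}), numbered $1,2,3$. Shorten the legs slightly, thicken $Y$ to a narrow disc, and let $A$ be the boundary of this disc. The legs may be twisted, but near each foot we ask that $A$ and $B$ form a tangle $[0]$ with upper strand $A$. Replacing these three tangles by $T_1,T_2,T_3$ gives a \emph{tripod link} with \emph{graph} $B\cup Y$.
\end{Definition}

Let $A_i\subset A$ and $B_i\subset B$ be the arcs between the two feet other than foot $i$. Call the tripod link \emph{even} if putting $[\infty]$ at all three feet closes them up to three curves $F_i=A_i\cup B_i$. An orientation of $B$ orients each $F_i$, and we set
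\[
g_i=2\lk(F_j,F_k),\qquad\{i,j,k\}=\{1,2,3\}.
\]
An isotopy of the graph carries the disc and the tangles along and preserves the $g_i$. Recording the twisting of a thickened graph by linking numbers is familiar from \cite{KSWZ}.

\begin{Lemma}\label{lem:tripod}
If the graph of an even tripod link can be isotoped into a plane, then the link is
\[
N\bigl(T_1^{g_1}+T_2^{g_2}+T_3^{g_3}\bigr),
\]
up to half-turns of the tangles $T_i$.
\end{Lemma}

\begin{proof}
Move the graph into the plane. Lay the center of the disc flat, and turn each tangle about $B$ until it lies flat too. Leg $i$ is now a band with some number $h_i$ of half-twists, and the link is $N(T_1^{h_1}+T_2^{h_2}+T_3^{h_3})$. Putting $[\infty]$ at the feet gives a pretzel link with three columns. It has three components, so all $h_i$ are even. The curves $F_j$ and $F_k$ cross only along leg $i$, where they run in opposite directions. Thus $2\lk(F_j,F_k)=h_i$.
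\end{proof}

\subsection{\texorpdfstring{$n+1$}{n+1} changes for every even twist knot}\label{subsec:upper}

Let $C$ be any two-string tangle, and let
\[
\Delta=\sigma_2\sigma_1\sigma_3\sigma_2\sigma_1\sigma_3
\]
be the half-twist on four strands. The diagram $D$ on the left of Figure~\ref{fig:main} is built from the braid $\sigma_1^{-m}\sigma_2^{-2n}\Delta^n$, followed by $C$ on strands $1$ and $2$. Here $C$ is turned on its side, so that $C=[a]$ would read $\sigma_1^a$. At both ends of the braid, strand $2$ is joined to strand $3$, and strand $1$ to strand $4$. The two arcs joining strands $1$ and $4$ clasp each other as drawn.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=.5]
\begin{scope}
  \outerknot\innerloop
  \tbox{.6}{.9}{2.4}{1.8}{-m}
  \tbox{1.6}{2.3}{3.4}{3.2}{-2n}
  \tbox{.6}{3.7}{4.4}{4.8}{\Delta^n}
  \tbox{.6}{6.3}{2.4}{7.1}{C}
  \node at (2.5,-1.6) {$D$};
\end{scope}
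\draw[->] (6.3,4.3)--(9.2,4.3) node[midway,above,font=\scriptsize]{$n$ changes};
\begin{scope}[xshift=10.5cm]
  \outerknot\innerloop
  \tbox{.6}{.9}{2.4}{1.8}{-m}
  \tbox{1.6}{2.3}{3.4}{3.2}{-2n}
  \tbox{.6}{3.7}{4.4}{4.8}{\Lambda^n}
  \tbox{.6}{5.2}{2.4}{6}{n}
  \tbox{2.6}{5.2}{4.4}{6}{n}
  \tbox{.6}{6.3}{2.4}{7.1}{C}
  \node at (2.5,-1.6) {$D'$};
\end{scope}
\begin{scope}[xshift=20cm]
  \outerknot
  \tbox{.6}{3.7}{4.4}{4.8}{n}
  \draw[aloop] (1,6.2)--(2.5,7)--(4,6.2) (2.5,7)--(2.5,8.5);
  \fill (1,6.2) circle (.17) node[left,font=\scriptsize]{$1$};
  \fill (4,6.2) circle (.17) node[right,font=\scriptsize]{$2$};
  \fill (2.5,8.5) circle (.17) node[above,font=\scriptsize]{$3$};
  \draw[fill=white] (1,1.35) circle (.19);
  \draw[red,line width=.8pt] (1,8.5) circle (.5);
  \node[left,font=\scriptsize] at (-.4,3) {$B_2$};
  \node[right,font=\scriptsize] at (5.4,3) {$B_1$};
  \node[above,font=\scriptsize] at (2.5,9.9) {$B_3$};
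  \node at (2.5,-1.6) {the graph of $D'$};
\end{scope}
\end{tikzpicture}
\caption{An integer in a box counts vertical half-twists. The first $n$ changes take $D$ to the tripod link $D'$. On the right, foot $3$ has been slid from the hollow dot around the left side into the clasp. The last change is at the circled crossing.}
\label{fig:main}
\end{figure}

The two fractions that will appear are
\[
x=[0,-2n,-m]^-,\qquad y=[n,2,-m,-2,n]^-.
\]

\begin{Lemma}\label{lem:input}
The diagram $D$ represents a connected sum of $J_n$ and $C(x)$.
\end{Lemma}

\begin{proof}
As $n$ is even, $\Delta^n$ consists of full twists of the whole bundle of strands. Slide $C$ and the cap on strands $2$ and $3$ down through these twists. What is left of $\Delta^n$ is $n$ half-twists of the two outer strands, and with the clasp they form $J_n$. The other three boxes now lie in a ball whose boundary meets the link in two points of strand $1$. The summand in this ball is $N([-m]^{-2n}+C)$, which is $C(x)$ by \eqref{eq:tangle-rules}.
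\end{proof}

Next consider the braid
\[
\Lambda=\sigma_2\sigma_1\sigma_3^{-1}\sigma_2\sigma_1^{-1}\sigma_3.
\]
Its first $\sigma_2$ is a half-twist of the two strands which start in the inner positions. Its second $\sigma_2$ is a half-twist of the two which start in the outer positions. At the other four crossings an inner strand passes over an outer strand. So $\Lambda$ twists the two pairs separately, with the inner pair lying above the outer pair.

\begin{Lemma}\label{lem:braid}
The braid $\Delta^n$ can be turned into $\Lambda^n\sigma_1^n\sigma_3^n$ by $n$ crossing changes.
\end{Lemma}

\begin{proof}
Changing the third letter of $\Delta$ gives $\sigma_2\sigma_1\sigma_3^{-1}\sigma_2\sigma_1\sigma_3=\Lambda\sigma_1^2$. Since $\sigma_1\Delta=\Delta\sigma_3$, two changes give
\[
\Delta^2\longrightarrow\Lambda\sigma_1^2\Delta=\Lambda\Delta\sigma_3^2\longrightarrow\Lambda^2\sigma_1^2\sigma_3^2 .
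\]
The braid $\Delta^{n-2}$ is central. So two changes take $\Delta^n$ to $\Lambda^2\Delta^{n-2}\sigma_1^2\sigma_3^2$, and we repeat.
\end{proof}

Applying Lemma~\ref{lem:braid} to $D$ gives the diagram $D'$ in the middle of Figure~\ref{fig:main}.

\begin{Lemma}\label{lem:last}
One crossing change takes the link of $D'$ to $C(y)$.
\end{Lemma}

\begin{proof}
\textit{The tripod.} The diagram $D'$ shows a tripod link. The outer strands form $B=J_n$, and the inner strands form $A$. The disc is the strip between the inner strands, which lies above $B$. The feet are at the upper left, upper right and lower left, with
\[
T_1=[n]+C,\qquad T_2=[n],\qquad T_3=[-m].
\]
The braid $\sigma_2^{-2n}\Lambda^n$ is pure, so the tripod link is even. The curve $F_2$ runs along strands $1$ and $2$ of this braid. The curve $F_1$ runs along strands $3$ and $4$ and contains the horizontal arc of the clasp. The curve $F_3$ consists of the two caps at the top.

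\smallskip
\textit{The linking numbers.} Orient $B$ upwards along strand $1$. Then strands $1$ and $3$ point up, while strands $2$ and $4$ point down. Count the signed crossings between $F_1$ and $F_2$. The box $\sigma_2^{-2n}$ contributes $-2n$. In each $\Lambda$ the two letters $\sigma_2$ contribute $+1$ each, the second and third letters cancel, and the last two letters are self-crossings. The total is zero. The curves $F_1$ and $F_3$ cross only at the two negative crossings of the clasp, and $F_2$ and $F_3$ do not cross. Hence
\[
(g_1,g_2,g_3)=(0,-2,0).
\]

\textit{The crossing change.} The tripod lies above $B$, so we may regard it as the cone over its feet with apex high above the page. Slide foot $3$ backwards along $B$, around the left side, and through the left crossing of the clasp. It travels on the overstrand there, so this is an isotopy of the graph. All three feet are now on the boundary of one face. Lowering the tripod into this face gives the right picture in Figure~\ref{fig:main}.

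The left crossing of the clasp is now a negative crossing between $B_2$ and $B_3$. Change it. This is a single crossing change of the link. It raises $\lk(F_2,F_3)$ by one, so afterwards
\[
(g_1,g_2,g_3)=(2,-2,0).
\]

\textit{The result.} The edge $B_3$ now passes over at both of its crossings. Lift it and put it down, with no crossings, between the tripod and the twist box. Only the $n$ crossings in the box remain. The two edges leaving the bottom of the box run straight to foot $3$, and together they bound the outer face. So each of these crossings can be removed by turning the vertex at foot $3$ over. The graph now lies in a plane, and Lemma~\ref{lem:tripod} identifies the link as
\[
N\bigl(([n]+C)^{2}+[n]^{-2}+[-m]\bigr).
\]
Now use \eqref{eq:tangle-rules}. The last two summands form the rational tangle of fraction $[-m,-2,n]^-$. Moving the two half-twists from the first summand onto it gives $[0,2,-m,-2,n]^-$, and adding $[n]$ gives $y$. Everything outside $T_1$ is rational, so the half-turns in Lemma~\ref{lem:tripod} make no difference.
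\end{proof}

\begin{Remark}
Sliding the foot is the point of the construction. Opening the clasp directly in $D'$ gives $(g_1,g_2,g_3)=(0,0,0)$. Opening it after the slide unknots $B$ just as well, and in addition puts a full twist into each of two legs.
\end{Remark}

It remains to choose $C$ so that $C(y)$ is the unknot.

\begin{Proposition}\label{prop:upper}
For all positive even $n,m,b$, the link $K=K(n,m,b)$ is a knot and $u(J_n\#K)\leq n+1$.
\end{Proposition}

\begin{proof}
Let $E=[-1/2]+[b/(2b+1)]$. Its closure $E(0)=N(E)$ is a two-bridge link of determinant $|2b-(2b+1)|=1$, so it is the unknot. Starting from $E$, apply \eqref{eq:turn} with $a=-b-3,-n,2,m,-2,-n$ in this order. We get a tangle $C$ such that
\[
C(t)=E\bigl(-1/[-b-3,-n,2,m,-2,t-n]^-\bigr)\qquad\text{for all }t.
\]
For $t=x$ the continued fraction is $z$, so $C(x)=K$. For $t=y$ it is
\[
[-b-3,-n,2,m,-2,0,2,-m,-2,n]^-=[-b-3,0]^-=\infty,
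\]
by four uses of \eqref{eq:zero}. So $C(y)=E(0)$ is the unknot. Lemmas~\ref{lem:input}, \ref{lem:braid} and~\ref{lem:last} now take $J_n\#K$ to the unknot in $n+1$ changes. In particular, $K$ has one component.
\end{proof}

\subsection{Why the partners require \texorpdfstring{$n+1$}{n+1} changes}\label{subsec:lower}

We will find one point where the signature function of $K$ equals $2n$ and another where it equals $-2$. The plumbing for $K$ has two long runs of equal weights. We first give a rule for deleting such runs, and then pick two values of $s$ at which it applies.

For a linear chain of weights $(a_1,\dots,a_r)$, the leading principal minors of $Q(s)$ satisfy
\begin{equation}\label{eq:minors}
d_{-1}=0,\qquad d_0=1,\qquad d_i=a_is\,d_{i-1}-d_{i-2}.
\end{equation}
Two consecutive minors never both vanish, and the neighbors of a vanishing minor have opposite signs. If $d_r\neq0$, the signature is $r-2\nu$, where $\nu$ counts the sign changes in $d_0,\dots,d_r$ with zeros omitted. In this case we write $\rho(s)=d_{r-1}/d_r$, which is the last diagonal entry of $Q(s)^{-1}$.

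\begin{Lemma}\label{lem:runs}
Let $s=\cos(j\pi/k)$ for integers $0<j<k$. Suppose that a chain contains a run $2^{(k)}$ and a run $(-2)^{(k)}$. Deleting both runs preserves $|\det Q(s)|$. If this determinant is nonzero, the deletion also preserves the signature and $\rho(s)$.
\end{Lemma}

\begin{proof}
Put $\phi=j\pi/k$, and let the run of twos occupy positions $i+1,\dots,i+k$. By \eqref{eq:minors} there are constants $\lambda\neq0$ and $\psi$ with
\[
d_l=\lambda\sin(l\phi+\psi)\qquad\text{for }i-1\leq l\leq i+k.
\]
Along the run the phase advances by $j\pi$, in steps smaller than $\pi$. So the run accounts for exactly $j$ sign changes, and $(d_{i+k-1},d_{i+k})=(-1)^j(d_{i-1},d_i)$. Deleting it therefore multiplies all later minors by a common sign. For the other run replace $\phi$ by $\pi-\phi$, which gives $k-j$ sign changes. Altogether $r$ drops by $2k$ and $\nu$ drops by $k$.
\end{proof}

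\begin{Proposition}\label{prop:lower}
Fix an even $n\geq2$ and put
\[
s_1=\cos\frac{\pi}{m},\qquad s_2=\sin\frac{\pi}{2m-2}.
\]
For every sufficiently large even $m$, and then every sufficiently large even $b$, the knot $K=K(n,m,b)$ has
\[
\sigma_K(s_1)=2n,\qquad\sigma_K(s_2)=-2.
\]
Hence $K$ and $J_n\#K$ both have unknotting number at least $n+1$.
\end{Proposition}

\begin{proof}
Apply \eqref{eq:expand} to the second, fourth, sixth and eighth entries of $z$. This gives the all-even expansion
\[
z=[-b-2,\,2^{(n)},\,(-2)^{(m)},\,2^{(n-1)},\,2-2n,\,2^{(m-1)}]^-.
\]
So $K$ bounds the plumbing on the tree
\[
\begin{tikzpicture}[x=1.5cm,y=1cm,baseline=(current bounding box.center),
  every node/.style={draw,rounded corners=5pt,fill=white,inner sep=4pt,font=\small}]
  \draw (-2,0)--(2.8,0) (0,0)--(0,1);
  \node at (-2,0) {$b$};
  \node at (-1,0) {$-2$};
  \node at (0,0) {$0$};
  \node at (0,1) {$2$};
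  \node at (1.3,0) {$-b-2$};
  \node[sharp corners,fill=black!12] at (2.8,0) {\quad$W$\quad};
\end{tikzpicture}
\]
where the chain $W$, read from its free end, is
\[
W=\bigl(2^{(m-1)},\,2-2n,\,2^{(n-1)},\,(-2)^{(m)},\,2^{(n)}\bigr).
\]

The four vertices on the left form the chain $(2,0,-2,b)$. Its minors are $2s,-1,0,1$, so it has determinant one and signature zero. The diagonal entry of its inverse matrix at the vertex of weight $0$ is $2s(-2bs^2-1)$. Splitting off this block changes the diagonal entry at the next vertex to
\[
(-b-2)s+2s(2bs^2+1)=bs(4s^2-1).
\]
Suppose that the matrix of $W$ is nonsingular at $s$, with signature $\sigma_W(s)$ and last inverse entry $\rho(s)$. Splitting it off as well gives
\begin{equation}\label{eq:split}
\sigma_K(s)=\sigma_W(s)+\sgn\bigl(bs(4s^2-1)-\rho(s)\bigr).
\end{equation}
The chain $W$ does not involve $b$. So for fixed $s$ and large $b$ the last term is $+1$ if $s>1/2$ and $-1$ if $s<1/2$, and the whole matrix is nonsingular. For large $m$ we have $s_2<1/2<s_1$. It remains to show that $W$ is nonsingular at both points, with $\sigma_W(s_1)=2n-1$ and $\sigma_W(s_2)=-1$.

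\smallskip
\textit{At $s_1$.} Along an initial run of twos the minors are $d_i=\sin((i+1)\pi/m)/\sin(\pi/m)$. In particular $d_{m-1}=0$. By \eqref{eq:minors} no minor then depends on the $m$th weight, so we may replace $2-2n$ by $2$. Lemma~\ref{lem:runs} with $k=m$ and $j=1$ reduces the chain to $2^{(2n-1)}$. For $m>2n$ all its minors are positive. Thus $\sigma_W(s_1)=2n-1$.

\smallskip
\textit{At $s_2$.} We have $s_2=\cos(j\pi/k)$ for $k=m-1$ and $j=m/2-1$. Lemma~\ref{lem:runs} reduces $W$ to
\[
(a_1,\dots,a_{2n+1})=\bigl(2-2n,\,2^{(n-1)},\,-2,\,2^{(n)}\bigr).
\]
This chain does not depend on $m$, while $s_2\to0$ as $m$ grows. By induction from \eqref{eq:minors},
\[
d_{2i}=(-1)^i+O(s^2),\qquad
d_{2i+1}=(-1)^i(a_1+a_3+\dots+a_{2i+1})\,s+O(s^3).
\]
For small $s$ the even minors alternate in sign, so $d_0,\dots,d_{2n}$ has exactly $n$ sign changes. Since $n$ is even,
\[
a_1+a_3+\dots+a_{2n+1}=(2-2n)+(n-2)-2+n=-2.
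\]
Hence $d_{2n+1}$ is nonzero and adds one more sign change. Thus $\sigma_W(s_2)=(2n+1)-2(n+1)=-1$ for large $m$.

\smallskip
This proves the two signature values. By \eqref{eq:twist-signature} the sum $J_n\#K$ has the same values, and \eqref{eq:range} gives the bound $n+1$ for both knots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:upper} and~\ref{prop:lower} give the unknotting numbers. Fix $n$ and $m$. The fraction $z$ is finite, since otherwise $K$ would be the unknot $N(E)$. Write $z=p/q$ in lowest terms with $q>0$. By \eqref{eq:family} the number $z+b$ is independent of $b$. So $q$ is constant and $|p|$ grows with $b$.

For large $b$ the double branched cover of $K$ is Seifert fibered over $S^2$ with three exceptional fibers, of orders $2$, $2b+1$ and $|p|$. It is irreducible, so $K$ is prime. The determinant of $K$ is
\[
|p+(4b+2)q|=q\,|3b+2+(z+b)|.
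\]
This is strictly increasing for large $b$, so the knots are distinct.
\end{proof}

\begin{Example}\label{ex:stevedore}
For the stevedore knot $J_4=6_1$ take $m=16$. At $s_1$ we have $\sigma_W=7$ and $\rho=\sin(7\pi/16)<1$, so \eqref{eq:split} gives $\sigma_K(s_1)=8$ for every even $b\geq2$. At $s_2=\sin(\pi/30)$ the reduced chain is $(-6,2,2,2,-2,2,2,2,2)$. Rounded to three places, its minors $d_0,\dots,d_9$ are
\[
1,\ -0.627,\ -1.131,\ 0.391,\ 1.213,\ -0.644,\ -1.347,\ 0.363,\ 1.423,\ -0.065.
\]
There are five sign changes, so $\sigma_W=-1$. Moreover $\rho\approx-21.90$ and $s_2(4s_2^2-1)\approx-0.09996$, so $\sigma_K(s_2)=-2$ once $b\geq220$. Thus
\[
K=M\Bigl(-\frac12,\ \frac{220}{441},\ \frac{-1}{[-223,-4,2,16,-2,-4,-8,-16]^-}\Bigr)
\]
satisfies $u(6_1\#K)=5\leq u(K)$.
\end{Example}

\section{More partners}\label{sec:more}

The first consequence is the Gordian adjacency argument of \cite[Lemma~3.1]{BH2}, applied to our family.

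\begin{Corollary}\label{cor:adjacent}
If a shortest unknotting sequence of a knot $L$ passes through an even twist knot or its mirror image, then $L$ has infinitely many prime partners.
\end{Corollary}

\begin{proof}
After mirroring if necessary, $u(L)-1$ changes take $L$ to some $J_n$. For $K$ as in Theorem~\ref{thm:main} we get $u(L\#K)\leq u(L)-1+u(J_n\#K)<u(L)+u(K)$.
\end{proof}

For instance, $8_3$ has unknotting number two \cite{KM} and is one change away from $6_1$. It does not appear in the lists of knots with partners in \cite[Section~3]{BH2}.

Following \cite[Section~3]{BH2}, call a pair of partners \emph{reducible} if one of the two knots can be replaced by a later knot on one of its shortest unknotting sequences so that the pair are still partners.

\begin{Corollary}\label{cor:irreducible}
Every even twist knot belongs to an irreducible pair of partners. In particular, there are infinitely many irreducible pairs.
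\end{Corollary}

\begin{proof}
Among the partners of $J_n$ choose one of least unknotting number. By this choice it cannot be replaced. The only replacement for $J_n$ is the unknot, which has no partners.
\end{proof}

Since our lower bound is additive, twist knots of different lengths can also be handled together.

\begin{Corollary}\label{cor:sums}
For every sum $J=J_{n_1}\#\cdots\#J_{n_r}$ of even twist knots, with the chirality of Figure~\ref{fig:main}, there is a knot $K$ with $u(J\#K)\leq u(K)$.
\end{Corollary}

\begin{proof}
Choose $m$ and then $b$ large enough for all $n_i$, and let $K$ be the connected sum of the knots $K(n_i,m,b)$. Proposition~\ref{prop:upper} gives $u(J\#K)\leq\sum(n_i+1)$. The points $s_1$ and $s_2$ depend only on $m$, so Proposition~\ref{prop:lower} and \eqref{eq:range} give $u(K)\geq\sum(n_i+1)$.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:main} determines $u(J_n\#K)$, but not $u(K)$. One crossing change ties $J_n$ into $K$, so $u(K)$ is $n+1$ or $n+2$. We do not know which. In the second case the sum would be strictly easier to unknot than its summand $K$. For $n=4$ no concordance invariant can prove this, because $6_1$ is slice.

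Our argument also says nothing about the odd twist knots $5_2,7_2,\dots$. It uses that the crossings of the clasp and those of the twist region have opposite signs.
\end{Remark}

\begin{thebibliography}{KSWZ}

\bibitem[BS]{BS}
F.~Bonahon and L.~C.~Siebenmann.
\emph{New geometric splittings of classical knots and the classification and symmetries of arborescent knots}.
Monograph, 2010.

\bibitem[BF]{BF}
M.~Borodzik and S.~Friedl.
The unknotting number and classical invariants II.
\emph{Glasg. Math. J.} 56 (2014), 657--680. arXiv:1207.2413.

\bibitem[BH1]{BH1}
M.~Brittenham and S.~Hermiller.
Unknotting number is not additive under connected sum.
\emph{Ann. of Math. (2)} 204 (2026), 795--817. arXiv:2506.24088.

\bibitem[BH2]{BH2}
M.~Brittenham and S.~Hermiller.
Unknotting number and connected sums: The knots $4_1$ and $5_1$.
Preprint, version of December 2026. arXiv:2601.18757.

\bibitem[DHJM]{DHJM}
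Y.~Dai, O.~Hayman, A.~Juh\'asz and L.~Morellato.
Computations of the slice genus and the unknotting number of links via machine learning.
Preprint, 2026. arXiv:2610.10206.

\bibitem[DKT1]{DKT1}
A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer.
RL unknotter, hard unknots and unknotting number.
Preprint, 2026. arXiv:2603.07955.

\bibitem[DKT2]{DKT2}
A.~Dranowski, Y.~Kabkov and D.~Tubbenhauer.
Unknotting number is strictly subadditive for the trefoil.
Preprint, 2026. arXiv:2611.29233.

\bibitem[KM]{KM}
T.~Kanenobu and H.~Murakami.
Two-bridge knots with unknotting number one.
\emph{Proc. Amer. Math. Soc.} 98 (1986), 499--502.

\bibitem[KL]{KL}
L.~H.~Kauffman and S.~Lambropoulou.
On the classification of rational tangles.
\emph{Adv. in Appl. Math.} 33 (2004), 199--237.

\bibitem[KSWZ]{KSWZ}
L.~H.~Kauffman, J.~Simon, K.~Wolcott and P.~Zhao.
Invariants of theta-curves and other graphs in 3-space.
\emph{Topology Appl.} 49 (1993), 193--216.

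\bibitem[Li]{Li}
C.~Livingston.
Signature invariants related to the unknotting number.
\emph{Pacific J. Math.} 305 (2020), 229--250. arXiv:1710.10530.

\end{thebibliography}

\end{document}
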